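# Exact stabilization thresholds for stabilized and subspace-stabilized sequential quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Local convergence theorems for stabilized and subspace-stabilized sequential quadratic programming (SQP) require the stabilization parameter to be at least of the order of the primal error. We show that far less suffices, and we determine how much. For equality-constrained problems near a noncritical multiplier, we give conditions on an arbitrary stabilizing matrix under which the iterates converge and their distance to the primal-dual solution set decreases superlinearly. This result contains both convergence theorems of Izmailov and Uskov and needs no continuity of the stabilizer. Suppose now that the parameter equals $R^2/\delta(R)$ and vanishes with the residual $R$, where $\delta$ is positive and nondecreasing. Then this convergence property holds for all problems with second derivatives continuous at the solution if and only if $\int_0\delta(t)\,dt/t<\infty$. It holds for all problems with Hölder continuous second derivatives if and only if $\int_0\delta(t)\,dt/(t\ln(1/\delta(t)))<\infty$. In particular, $R^\beta$ is admissible for every $\beta\in(0,2)$, whereas $R^2\ln(1/R)$ fails even for a quadratic problem. The same thresholds apply to stabilized SQP with inequality constraints, under the second-order sufficient condition. Close to the thresholds, the multipliers converge but need not do so superlinearly.

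**Keywords** sequential quadratic programming · degenerate solution · noncritical Lagrange multiplier · dual stabilization · stabilization parameter · superlinear convergence

## 1 Introduction

Dual stabilization of SQP goes back to Wright [11], who added a proximal term in the multipliers in order to retain fast convergence when multipliers are not unique. Hager [4] removed constraint qualifications from the analysis. Using Fischer's framework [3], Fernández and Solodov [2] showed that the second-order sufficient condition (SOSC) is enough. For equality constraints, Izmailov and Solodov [8] replaced SOSC by noncriticality of the multiplier.

Recently, Hang and Sarabi [5] extended this theory to piecewise linear-quadratic composite problems. Wu, Wang and Hu [12] showed that the primal iterates alone need not converge Q-superlinearly, and they obtained a Q-quadratic primal rate by correcting the multipliers.

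Izmailov and Uskov [10] pointed out that excessive stabilization produces long series of short steps. Their subspace-stabilized SQP, which is related to the method in [7], stabilizes only along the subspace responsible for degeneracy. Theorems 1 and 2 of [10] are the results closest to ours.

In all these works, the stabilization along that subspace is at least a constant multiple of the primal error. Without stabilization, the dual iterates are typically attracted to critical multipliers and the rate is linear [9, Chapter 7]. We know of no result locating the transition between these regimes. For the Levenberg–Marquardt method, superlinear convergence is known to survive with parameters much smaller than the customary ones [1]. Our sufficiency result for power rules is an analogue of that fact.

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$, and Lagrangian $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$. Write $u=(x,\lambda)$, $L_x=\partial L/\partial x$ and $H=\partial^2L/\partial x^2$. Given a matrix $S=S(u)\in\mathbb R^{l\times l}$, the next iterate is $u^+=(x+\xi,\lambda+\eta)$, where

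$$H(u)\xi+h'(x)^{\rm T}\eta=-L_x(u),\qquad h'(x)\xi-S\eta=-h(x). \tag{2}$$

Stabilized SQP uses $S=\sigma I$, and subspace-stabilized SQP uses $S=\sigma P$ with a suitable matrix $P$.

Fix a stationary point $\bar x$, its multiplier set $\mathcal M$, and $\bar u=(\bar x,\bar\lambda)$ with $\bar\lambda\in\mathcal M$. Throughout, $f$ and $h$ are twice differentiable near $\bar x$, with second derivatives continuous at $\bar x$. Thus

$$\omega(t)=\sup_{\|x-\bar x\|\le t}\big(\|f''(x)-f''(\bar x)\|+\|h''(x)-h''(\bar x)\|\big)\to0\quad\text{as }t\to0 .$$

By the *Hölder case* we mean that $\omega(t)=O(t^\theta)$ for some $\theta\in(0,1]$.

Let $A=h'(\bar x)$, and let $D=\ker A^{\rm T}$ be the degeneracy subspace. The orthogonal projectors onto $D$ and $\operatorname{im}A^{\rm T}$ are $\bar P$ and $\bar\Pi$. The multiplier $\bar\lambda$ is *noncritical* if no nonzero $v\in\ker A$ satisfies $H(\bar u)v\in\operatorname{im}A^{\rm T}$. Put

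$$\rho(u)=\|x-\bar x\|+\operatorname{dist}(\lambda,\mathcal M),\qquad R(u)=\|(L_x(u),h(x))\|.$$

We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. The letters $C$ and $c$ denote positive constants that may change from line to line. If $\bar\lambda$ is noncritical, then by [8]

$$R(u)\asymp\rho(u)\quad\text{near }\bar u. \tag{3}$$

An iteration is stopped when $\rho(u^k)=0$. We study the following local convergence property.

**(LC)** For every $r>0$ there is $r_0>0$ such that, if $\|u^0-\bar u\|\le r_0$, the iterates are well defined, stay within distance $r$ of $\bar u$, and converge to some $u^*\in\{\bar x\}\times\mathcal M$. If the sequence is infinite, then $\rho(u^{k+1})=o(\rho(u^k))$.

In [10], (LC) and Q-superlinear convergence of $u^k$ are proved at a noncritical $\bar\lambda$, for $S=\sigma P$, under either of two assumptions.

**(V)** $P$ is continuous at $\bar u$, and $P(\bar u)$ is the identity on $D$. Near $\bar u$, the function $\sigma$ vanishes exactly on $\{\bar x\}\times\mathcal M$ and is continuous at the points of this set, and $\|x-\bar x\|=O(|\sigma(u)|)$.

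**(NV)** At all points of $\{\bar x\}\times\mathcal M$ near $\bar u$, the mapping $P$ is continuous and $\operatorname{im}P\cap\operatorname{im}A=\{0\}$. Moreover, $\ker P(\bar u)\cap D=\{0\}$, and $\sigma$ is continuous and nonzero at $\bar u$.

Our starting point is that *a dual step may be much longer than the distance to the solution set, provided that the dual steps are summable*. Such steps are excluded by the framework of [3]. To quantify summability, call a nondecreasing function $\delta:(0,\infty)\to(0,1/2]$ a *gauge*, and consider the conditions

$$\text{(T1)}\quad\int_0^1\frac{\delta(t)}{t}\,dt<\infty,\qquad\qquad\text{(T2)}\quad\int_0^1\frac{\delta(t)}{t\ln(1/\delta(t))}\,dt<\infty .$$

Condition (T1) implies (T2), and (T2) implies $\delta(t)\to0$ as $t\to0$.

Section 2 proves a convergence theorem for general $S$, which contains both theorems of [10]. Section 3 treats inequality constraints under SOSC. Section 4 shows that (T1) and (T2) are exact for the rule $\sigma=R^2/\delta(R)$. Section 5 discusses the scope of the results.

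## 2 General dual stabilization and its local convergence

For $u$ with $\rho(u)>0$, put $N=S(u)+AA^{\rm T}$. When $N$ is nonsingular, define

$$\begin{aligned}\varepsilon(u)&=\|A^{\rm T}N^{-1}A-\bar\Pi\|,\\ \Delta(u)&=\rho(u)\big(1+\|N^{-1}A\|+\|A^{\rm T}N^{-1}\|+\|x-\bar x\|\,\|N^{-1}\|\big).\end{aligned} \tag{4}$$

The first quantity measures excess of stabilization, and the second measures lack of it. For example, $S=\sigma I$ with small $\sigma>0$ gives $\varepsilon=O(\sigma)$ and $\Delta=O(\rho+\rho^2/\sigma)$. These quantities enter only the analysis.

### 2.1 Estimates of a single step

**Proposition 1** *Let $\bar\lambda$ be noncritical. There exist $c,C>0$ and a neighborhood of $\bar u$ with the following property. If $u$ lies in this neighborhood, $\rho(u)>0$, $N$ is nonsingular, and $\varepsilon(u),\Delta(u)\le c$, then (2) has a unique solution, and*

$$\|u^+-u\|\le C\Delta,\qquad \rho(u^+)\le C(\omega(\rho)+\Delta)\|x-\bar x\|+C\varepsilon\rho, \tag{5}$$

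*where $\rho,\Delta,\varepsilon$ are evaluated at $u$.*

*Proof* Let $\hat\lambda$ be the projection of $\lambda$ onto $\mathcal M$. Put

$$e=x-\bar x,\quad t=\|e\|,\quad d=\lambda-\hat\lambda,\quad E=h'(x)-A,\quad H=H(u).$$

In the unknowns $v=e+\xi$ and $y=d+\eta$, system (2) reads

$$Hv+(A+E)^{\rm T}y=a,\qquad (A+E)v-Sy=b-Sd, \tag{6}$$

where $a=He-L_x(x,\hat\lambda)$ and $b=h'(x)e-h(x)$. Since $L_x(\bar x,\hat\lambda)=0$, the mean-value theorem gives

$$\|E\|\le Ct,\qquad\|a\|\le C(\omega(t)+\|d\|)t,\qquad\|b\|\le Ct^2. \tag{7}$$

We first estimate solutions of (6) for arbitrary data $a,b,d$. Put $a'=a-E^{\rm T}y$ and $b'=b-Ev$. Then $A^{\rm T}y=a'-Hv$ and $Sy=Av-b'+Sd$. Multiply the first equality by $A$, add the second, and use $Sd=Nd-AA^{\rm T}d$. This yields

$$y=N^{-1}A\big(a'+(I-H)v-A^{\rm T}d\big)-N^{-1}b'+d. \tag{8}$$

Let $\Pi=A^{\rm T}N^{-1}A$. Substituting (8) into $A^{\rm T}y=a'-Hv$ and using $\bar\Pi A^{\rm T}=A^{\rm T}$, we obtain

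$$\big((I-\Pi)H+\Pi\big)v=(I-\Pi)a'+A^{\rm T}N^{-1}b'+(\Pi-\bar\Pi)A^{\rm T}d. \tag{9}$$

A null vector $z$ of $(I-\bar\Pi)H(\bar u)+\bar\Pi$ satisfies $Az=0$ and $H(\bar u)z\in\operatorname{im}A^{\rm T}$. This matrix is therefore nonsingular. Hence the matrix on the left of (9) has a uniformly bounded inverse if $c$ and the neighborhood are small.

Write $\alpha=1+\|N^{-1}A\|+\|A^{\rm T}N^{-1}\|$ and $\nu=\|N^{-1}\|$, so that

$$(\alpha+\nu t)t\le(\alpha+\nu t)\rho=\Delta\le c.$$

In (9), the term coming from $Ev$ is at most $C\alpha t\|v\|$. For small $c$ it can be absorbed into the left-hand side, and so

$$\|v\|\le C\big(\|a\|+\alpha\|b\|+\varepsilon\|d\|+t\|y\|\big). \tag{10}$$

Similarly, absorbing $C\alpha t\|y\|$ in (8) gives

$$\|y\|\le C\big(\alpha(\|a\|+\|d\|)+\nu\|b\|+(\alpha+\nu t)\|v\|\big).$$

Insert (10) and absorb the resulting term $C(\alpha+\nu t)t\|y\|$:

$$\|y\|\le C(\alpha+\nu t)\big(\|a\|+\alpha\|b\|+\|d\|\big)+C\nu\|b\|. \tag{11}$$

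For zero data, (10) and (11) force $v=0$ and $y=0$. The matrix of (2) is thus nonsingular.

For the actual data, (7) gives $\alpha\|b\|\le C\Delta t$ and $\nu\|b\|\le C\Delta$. By (11), $\|y\|\le C\Delta$. Since $\|d\|\le\rho\le\Delta$, estimate (10) gives

$$\|v\|\le C(\omega(t)+\Delta)t+C\varepsilon\rho .$$

Finally,

$$\operatorname{dist}(\lambda+\eta,\mathcal M)=\operatorname{dist}(y,D)\le C\|A^{\rm T}y\|\le C(\|a\|+t\|y\|+\|v\|).$$

These estimates imply (5). □

### 2.2 Accumulation of steps

Let $\delta$ be a gauge. The following assumptions refer to the points $u$ with $\rho(u)>0$ in a fixed neighborhood of $\bar u$.

**(H1)** $\varepsilon(u)\to0$ as $\rho(u)\to0$.

**(H2)** $\Delta(u)\le K\big(\rho(u)+\delta(K\rho(u))\big)$ for some $K>0$.

**(H3)** Either (T1) holds, or (T2) holds and there is $\theta\in(0,1]$ such that $\omega(t)=O(t^\theta)$ and $\varepsilon(u)\Delta(u)=O(\rho(u)^\theta)$.

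The next result takes the place of Fischer's theorem. It does not use the particular form (4).

**Proposition 2** *Let $\varepsilon,\Delta$ be nonnegative functions satisfying (H1)–(H3). Suppose that an iteration $u\mapsto u^+$ is defined for all $u$ near $\bar u$ with $\rho(u)>0$, and that*

$$\|u^+-u\|\le C\Delta(u),\qquad\rho(u^+)\le C\big(\omega(3\rho(u))+\Delta(u)+\varepsilon(u)\big)\rho(u). \tag{12}$$

*Then (LC) holds. If $\Delta=O(\rho)$, then also $\|u^k-u^*\|\le C\rho(u^k)$ for all $k$.*

*Proof* The factor multiplying $\rho(u)$ in (12) tends to zero with $\rho(u)$. Take a ball around $\bar u$, as small as desired, on which $\rho(u^+)\le\rho(u)/2$. Consider any initial segment of the sequence that lies in this ball and has $\rho_k=\rho(u^k)>0$. Define $\Delta_k,\varepsilon_k$ likewise, and put $t_k=K\rho_k$. We bound $\sum\Delta_k$ over the segment by a quantity that depends only on $\rho_0$ and tends to zero with it.

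Suppose that (T1) holds. The intervals $[t_k,2t_k]$ have disjoint interiors, and $\delta$ is nondecreasing. Therefore

$$\sum_k\Delta_k\le2K\rho_0+\frac K{\ln2}\int_0^{2t_0}\frac{\delta(t)}t\,dt.$$

Now suppose that the second alternative in (H3) holds. The indices with $\Delta_k\le\rho_k^{\theta/2}$ contribute $O(\rho_0^{\theta/2})$. Let $\mathcal K$ be the set of the remaining indices. For $k\in\mathcal K$,

$$\omega(3\rho_k)+\varepsilon_k=O(\rho_k^{\theta/2})=O(\Delta_k).$$

If the ball is small, then $K\rho_k\le\Delta_k/2$ for these indices, so (H2) gives $\Delta_k\le2K\delta(t_k)$. Shrinking the ball again, we obtain from (12)

$$t_{k+1}\le C\delta(t_k)t_k\le\delta(t_k)^{1/2}t_k\qquad(k\in\mathcal K). \tag{13}$$

For $j\ge1$, consider the interval $\mathcal I_j=\{t\in(0,t_0]:2^{-j-1}<\delta(t)\le2^{-j}\}$, and let $\ell_j=\int_{\mathcal I_j}dt/t$. By (13), at most $1+2\ell_j/(j\ln2)$ indices $k\in\mathcal K$ have $t_k\in\mathcal I_j$. If $\mathcal I_j$ is nonempty, then $2^{-j}<2\delta(t_0)$. On $\mathcal I_j$ we have

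$$\frac{\delta}{\ln(1/\delta)}\ge\frac{2^{-j-1}}{(j+1)\ln2}.$$

It follows that

$$\sum_{k\in\mathcal K}\delta(t_k)\le\sum_{j:\,\mathcal I_j\ne\emptyset}2^{-j}\Big(1+\frac{2\ell_j}{j\ln2}\Big)\le4\delta(t_0)+8\int_0^{t_0}\frac{\delta(t)\,dt}{t\ln(1/\delta(t))}.$$

This gives the required bound in the second case.

By the first estimate in (12) and induction, a sequence started sufficiently close to $\bar u$ never leaves the ball. Its steps are summable, so it converges. The limit satisfies $\rho(u^*)=0$, and the rate follows from the second estimate in (12). If $\Delta=O(\rho)$, then $\|u^k-u^*\|\le C\sum_{j\ge k}\rho_j\le2C\rho_k$. □

Under (H1)–(H3), both $\varepsilon$ and $\Delta$ are small near $\bar u$. Propositions 1 and 2 therefore give the main convergence result.

**Theorem 1** *Let $\bar\lambda$ be a noncritical multiplier of problem (1). Suppose that $S(u)+AA^{\rm T}$ is nonsingular for all $u$ near $\bar u$ with $\rho(u)>0$, and that the functions (4) satisfy (H1)–(H3). Then:*

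(a) *At all such points close enough to $\bar u$, system (2) has a unique solution, and it satisfies (5). The iteration has property (LC).*

(b) *If $\Delta=O(\rho)$, then $\|u^{k+1}-u^*\|=o(\rho(u^k))$. In particular, $u^k$ converges Q-superlinearly.*

(c) *If $\varepsilon(u)=O(\|x-\bar x\|)$, then the primal sequence $x^k$ converges Q-superlinearly.*

### 2.3 Vanishing and nonvanishing stabilization

We now evaluate (4) for $S=\sigma P$.

**Proposition 3** *Let $S=\sigma P$.*

(a) *Suppose that $P$ and the inverse of $\bar PP|_D:D\to D$ are uniformly bounded, and that $\sigma\neq0$ is small enough in absolute value. Then $N$ is nonsingular, $\varepsilon=O(|\sigma|)$, and*

$$\Delta=O\big(\rho+\rho\|x-\bar x\|/|\sigma|\big).$$

(b) *Suppose that $\sigma>0$, and that $P$ is an orthogonal projector of rank $\dim D$ with $\|Pz\|\ge\gamma\|z\|$ on $D$, where $\gamma=\gamma(u)\in(0,1]$. Then $N$ is nonsingular, $\varepsilon=0$, and*

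$$\Delta=O\Big(\frac\rho\gamma+\frac{\rho^2}{\gamma^2\min\{\sigma,1\}}\Big).$$

(c) *Under (NV), $N$ is nonsingular near $\bar u$, (H1) holds, and $\Delta=O(\rho)$.*

*Proof* (a) Use blocks corresponding to $\mathbb R^l=\operatorname{im}A\oplus D$. Let $G$ be the restriction of $AA^{\rm T}$ to $\operatorname{im}A$, which is invertible. Put

$$X=\big(G+\sigma(P_{11}-P_{12}P_{22}^{-1}P_{21})\big)^{-1}=G^{-1}+O(|\sigma|).$$

Block inversion gives

$$N^{-1}=\begin{pmatrix}X&-XP_{12}P_{22}^{-1}\\-P_{22}^{-1}P_{21}X&\sigma^{-1}P_{22}^{-1}+O(1)\end{pmatrix}.$$

The matrices $N^{-1}A$ and $A^{\rm T}N^{-1}$ involve only the first block column and row, respectively, and $A^{\rm T}G^{-1}A=\bar\Pi$. The assertions follow.

(b) Write $z=z_1+z_2$ with $z_1\in\operatorname{im}A$ and $z_2\in D$. Then $\|z_1\|\le C\|A^{\rm T}z\|$ and $\gamma\|z_2\|\le\|Pz\|+\|z_1\|$. Hence

$$\langle Nz,z\rangle=\sigma\|Pz\|^2+\|A^{\rm T}z\|^2\ge c\gamma^2\min\{\sigma,1\}\|z\|^2,$$

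which bounds $\|N^{-1}\|$.

Given $w\in\mathbb R^n$, choose $y_1\in\operatorname{im}A$ with $A^{\rm T}y_1=\bar\Pi w$. Since $P$ maps $D$ onto $\operatorname{im}P$, there is $y_2\in D$ with $Py_2=Py_1$, and $\|y_2\|\le\|y_1\|/\gamma$. Then $N(y_1-y_2)=Aw$. Thus $\|N^{-1}A\|\le C/\gamma$ and $A^{\rm T}N^{-1}A=\bar\Pi$. Symmetry of $N$ gives the same bound for $\|A^{\rm T}N^{-1}\|$.

(c) If $N(\bar u)z=0$, the range condition in (NV) gives $P(\bar u)z=0$ and $AA^{\rm T}z=0$, whence $z=0$. So $N^{-1}$ is bounded near $\bar u$, and $\Delta=O(\rho)$.

Take any sequence in a small closed ball around $\bar u$ along which $\rho\to0$. Along a subsequence, $N$ converges to a nonsingular matrix $N_*=\sigma_*P(\bar x,\lambda)+AA^{\rm T}$ with $\lambda\in\mathcal M$. If $N_*y=Aw$, then

$$\sigma_*P(\bar x,\lambda)y=A(w-A^{\rm T}y).$$

Both sides vanish by the range condition, so $A^{\rm T}y=\bar\Pi w$. Hence $\varepsilon\to0$ along the subsequence, which proves (H1). □

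Assumption (V) falls under Proposition 3(a). It gives $\Delta=O(\rho)$, and $\sigma\to0$ as $\rho\to0$ by compactness. Thus under either (V) or (NV), Theorem 1(a),(b) applies with $\delta(t)=\min\{t,1/2\}$. This recovers both theorems of [10]. The next corollary goes beyond them.

**Corollary 1** *Let $\bar\lambda$ be noncritical. Let $\delta$ satisfy (T1), or (T2) in the Hölder case. Then (LC) holds for $S=\sigma P$ in each of the following situations.*

(a) *$P$ is as in Proposition 3(a), $\sigma\ne0$, $\sigma\to0$ as $\rho\to0$, and*

$$R\,\|x-\bar x\|/|\sigma|=O(R+\delta(R)).$$

(b) *$P$ and $\sigma$ are as in Proposition 3(b), and*

$$R/\gamma+R^2/(\sigma\gamma^2)=O(R+\delta(R)).$$

*In case (b), the primal sequence converges Q-superlinearly.*

*Proof* Proposition 3 and (3) give (H1) and (H2). The product $\varepsilon\Delta$ is $O(\rho)$ in case (a) and zero in case (b), so (H3) holds. Apply Theorem 1. □

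No continuity of $P$ or $\sigma$ is needed here. In case (b) there is no upper bound on $\sigma$, and $P$ need not approximate $\bar P$. For example, $\sigma=1$ and $\gamma\ge R^{1/2}$ suffice, so the stabilized subspace may even become asymptotically orthogonal to $D$.

The orthogonal projector constructed in [10, Section 3], with its rank threshold computed from $R$, tends to $\bar P$ as $u\to\bar u$. It is therefore covered by case (b), with any $\sigma\ge R^2/\delta(R)$. With that projector, the primal Q-superlinear rate, which can fail for stabilized SQP [12], holds without any multiplier correction.

If $\omega(t)=O(t)$ and $\sigma=R^\beta$ with $0<\beta<2$, then in case (a) estimate (5) gives

$$\rho(u^+)=O\big(\rho(u)^{\min\{1+\beta,\,3-\beta\}}\big).$$

## 3 Inequality constraints

In this section the constraints are $h_i(x)=0$ for $i\le l_0$ and $h_i(x)\le0$ for $i>l_0$. Let $Y=\mathbb R^{l_0}\times\mathbb R_+^{l-l_0}$, and let $\pi$ denote Euclidean projection. The set $\mathcal M$ now consists of the Karush–Kuhn–Tucker multipliers at $\bar x$, and

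$$R(u)=\big\|\big(L_x(u),\ \lambda-\pi_Y(\lambda+h(x))\big)\big\|.$$

For $\sigma>0$, the stabilized SQP step solves

$$H(u)\xi+h'(x)^{\rm T}\eta=-L_x(u),\qquad\lambda+\eta=\pi_Y\big(\lambda+\sigma^{-1}(h(x)+h'(x)\xi)\big). \tag{14}$$

Let $\mathcal J$ be the set of inequalities inactive at $\bar x$, and let $\mathcal J_0$ be the set of active ones with $\bar\lambda_i=0$. Define the cone

$$Z=\{z\in\mathbb R^l:\ z_i=0\ (i\in\mathcal J),\ z_i\ge0\ (i\in\mathcal J_0)\}.$$

The critical cone equals $\{v:\pi_Z(Av)=0\}$. SOSC means that $\langle H(\bar u)v,v\rangle>0$ for all its nonzero elements. Under SOSC, (3) remains valid [8, 9].

The proof below uses Wright's min-max form of the subproblem [11]. It also uses Hoffman's lemma [6]: the distance to the nonempty solution set of a linear system is at most a constant times the residual, with the constant depending only on the matrix.

**Proposition 4** *Assume SOSC. There exist $c,C>0$ and a neighborhood of $\bar u$ with the following property. If $u$ lies in this neighborhood, $\rho=\rho(u)>0$, $0<\sigma\le c$, and $\Delta:=\rho+\rho^2/\sigma\le c$, then (14) has a solution with $\|\xi\|\le2\rho$. Every such solution satisfies (12) with this $\Delta$ and with $\varepsilon=\sigma$.*

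*Proof* Define $e,\hat\lambda,v,H,a$ as in the proof of Proposition 1. As before, $\|a\|\le C(\omega(\rho)+\rho)\rho$. For $\|v\|\le3\rho$,

$$w(\xi):=h(x)+h'(x)\xi=h(\bar x)+Av+O(\rho^2). \tag{15}$$

*Existence.* Put

$$F(\xi,\mu)=\langle f'(x),\xi\rangle+\tfrac12\langle H\xi,\xi\rangle+\langle\mu,w(\xi)\rangle-\tfrac\sigma2\|\mu-\lambda\|^2,\qquad q(\xi)=\max_{\mu\in Y}F(\xi,\mu).$$

The maximizer is $\pi_Y(\lambda+w(\xi)/\sigma)$. The function $q$ is differentiable, and its stationary points correspond to the solutions of (14).

By SOSC and compactness of the unit sphere, there are $T,\kappa>0$ such that, for $u$ near $\bar u$,

$$\tfrac12\langle Hv,v\rangle+T\|\pi_Z(Av)\|^2\ge\kappa\|v\|^2\quad\text{for all }v. \tag{16}$$

Since $\langle\mu-\hat\lambda,h(\bar x)\rangle\le0$ for $\mu\in Y$, relation (15) with $v=0$ gives

$$q(-e)-F(-e,\hat\lambda)\le\max_\mu\Big(C\rho^2\|\mu-\hat\lambda\|-\frac\sigma2\|\mu-\lambda\|^2\Big)+\frac\sigma2\rho^2\le C(\Delta+\sigma)\rho^2 .$$

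Direct expansion gives

$$F(\xi,\hat\lambda)-F(-e,\hat\lambda)=\tfrac12\langle Hv,v\rangle-\langle a,v\rangle .$$

For $\|v\|=\rho$, take $\mu=\hat\lambda+T\pi_Z(Av)$, which belongs to $Y$ if the neighborhood is small. Then (15) gives

$$q(\xi)-F(\xi,\hat\lambda)\ge T\|\pi_Z(Av)\|^2-C(\rho+\sigma)\rho^2 .$$

Combining these three relations with (16), we obtain

$$q(\xi)-q(-e)\ge\big(\kappa-C(\omega(\rho)+\Delta+\sigma)\big)\rho^2>0\qquad\text{whenever }\|e+\xi\|=\rho.$$

Hence $q$ has a local minimizer with $\|e+\xi\|<\rho$, and so $\|\xi\|\le2\rho$.

*Length of the step.* Take any solution with $\|\xi\|\le2\rho$, and write $\lambda^+=\lambda+\eta$ and $w=w(\xi)$. For $i\in\mathcal J$, the component $w_i$ is negative and bounded away from zero, while $\lambda_i\le\rho$. Thus $\lambda_i^+=0$ for these $i$.

The first equation in (14) reads $Hv+h'(x)^{\rm T}(\lambda^+-\hat\lambda)=a$. Therefore

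$$\|A^{\rm T}(\lambda^+-\hat\lambda)\|\le C\rho(1+\|\eta\|).$$

The polyhedron $\{\mu\in Y:\mu_{\mathcal J}=0,\ A^{\rm T}\mu=A^{\rm T}\lambda^+\}$ contains $\lambda^+$. By Hoffman's lemma applied at $\hat\lambda$, it contains a point $\mu$ with

$$\|\mu-\lambda\|\le C\rho(1+\|\eta\|).$$

The vector $z=\lambda^+-\mu$ satisfies $A^{\rm T}z=0$ and $\langle z,h(\bar x)\rangle=0$. The projection inequality for (14), together with (15), therefore yields

$$\sigma\langle\eta,z\rangle\le\langle w,z\rangle\le C\rho^2\|z\|.$$

Since $\eta=z+(\mu-\lambda)$, it follows that $\|z\|\le\|\mu-\lambda\|+C\rho^2/\sigma$. Consequently,

$$\|\eta\|\le C\rho(1+\|\eta\|)+C\rho^2/\sigma .$$

For small $\rho$ this gives $\|\eta\|\le C\Delta$, and the first estimate in (12) follows.

*The new residual.* By (14) and the mean-value theorem,

$$\|L_x(u^+)\|\le C(\omega(3\rho)+\|\eta\|)\rho .$$

Moreover, $\lambda^+=\pi_Y(\lambda^++w-\sigma\eta)$. Nonexpansiveness of the projection gives

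$$\|\lambda^+-\pi_Y(\lambda^++h(x^+))\|\le\|h(x^+)-w\|+\sigma\|\eta\|\le C(\rho+\sigma)\rho .$$

Applying (3) at $u^+$ proves the second estimate in (12). □

**Theorem 2** *Assume SOSC. Let $\delta$ satisfy (T1), or (T2) in the Hölder case. Suppose that, near $\bar u$, $\sigma\ge R^2/\delta(R)$ and $\sigma\to0$ as $\rho\to0$. Then stabilized SQP, using a solution of (14) with the least $\|\xi\|$, has property (LC).*

*Proof* The solution set of (14) is closed and $\eta$ depends continuously on $\xi$, so the minimum of $\|\xi\|$ is attained. For $\varepsilon=\sigma$ and $\Delta=\rho+\rho^2/\sigma$, assumptions (H1) and (H2) hold by (3), and $\varepsilon\Delta=O(\rho)$. Apply Propositions 4 and 2. □

## 4 Necessity of the integral conditions

Both problems in this section have the single constraint $h(x)=\|x\|^2/2=0$, and their objective satisfies $f'(0)=0$ and $f''(0)=0$. Thus $\bar x=0$ and $\mathcal M=D=\mathbb R$. Every positive multiplier satisfies SOSC, and zero is the only critical multiplier. For $S=\sigma$, system (2) becomes

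$$(\lambda I+f''(x))x^+=f''(x)x-f'(x)-\eta x,\qquad\sigma\eta=\langle x,x^+\rangle-\|x\|^2/2. \tag{17}$$

Write $R_k=R(u^k)$. The first problem is, up to a shift of the multiplier, the standard example of attraction to a critical multiplier [9, Chapter 7].

**Proposition 5** *Let a gauge $\delta$ violate (T2), and let $n=1$ and $f=0$. Take any $x^0\ne0$, any $\lambda^0>0$, and any parameters $0\le\sigma_k\le R_k^2/\delta(R_k)$. Then the iterates converge to $(0,0)$, and $\lambda^{k+1}\ge\lambda^k/2>0$ for all $k$.*

*Proof* Solving (17) gives

$$x^{k+1}=\kappa_kx^k,\qquad\lambda^{k+1}=(1-\kappa_k)\lambda^k,\qquad\kappa_k=\frac{(x^k)^2}{2((x^k)^2+\lambda^k\sigma_k)}\in(0,1/2]. \tag{18}$$

Thus $|x^k|$ and $R_k$ decrease to zero, and $\lambda^k$ decreases to some $\lambda^*\ge0$.

Suppose that $\lambda^*>0$. Then $\sum\kappa_k<\infty$ and $R_k\asymp|x^k|$. With $\delta_k=\delta(R_k)$, the bound on $\sigma_k$ gives $\kappa_k\ge c\delta_k$. Hence $\sum\delta_k<\infty$ and $R_{k+1}\ge c\delta_kR_k$. Since $\delta/\ln(1/\delta)$ is nondecreasing and $\delta_k\le1/2$,

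$$\int_{R_{k+1}}^{R_k}\frac{\delta(t)\,dt}{t\ln(1/\delta(t))}\le\frac{\delta_k}{\ln(1/\delta_k)}\ln\frac1{c\delta_k}\le C\delta_k .$$

Summing over $k$ proves (T2), a contradiction. □

For merely continuous second derivatives, the primal error can be made to decrease more slowly. The multiplier then takes more steps at each scale.

**Proposition 6** *Let a gauge $\delta$ violate (T1), with $\delta(t)\to0$ as $t\to0$. There exist $f\in C^2(\mathbb R^2)$ with $f'(0)=0$ and $f''(0)=0$, and a ball $\mathcal B$ around $\bar u=(0,1)$, such that no sequence generated with $\sigma=R^2/\delta(R)$ and $x^0\ne0$ remains in $\mathcal B$.*

*Proof* Put $W(s)=\int_0^s\delta(e^{-\tau})\,d\tau$. Since (T1) fails, $W(s)\to\infty$. Choose a smooth nondecreasing function $p$ such that $p(s)\to\infty$ and $p'(s),p''(s)\to0$ as $s\to\infty$, and

$$p(s)\le\min\Big\{\sqrt{W(s)},\ \tfrac12\ln\frac1{\delta(e^{-s})}\Big\}\quad\text{for large }s. \tag{19}$$

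To construct $p$, take points $s_j$ with $s_{j+1}\ge s_j+j$ such that the right-hand side of (19) is at least $j+1$ for $s\ge s_j$. Let $p$ rise from $j$ to $j+1$ on $[s_j,s_{j+1}]$ by a rescaled copy of a fixed smooth step function, and let $p=1$ for $s\le s_1$.

In the coordinates $x=e^{-s}(\cos\psi,\sin\psi)$, define

$$f(x)=e^{-2s-p(s)}\cos(\psi+s),\qquad f(0)=0,$$

and write $m=e^{-p(s)}$. Then $f'(x)=O(m\|x\|)$ and $f''(x)=O(m)$ as $x\to0$. Hence $f\in C^2$, with $f'(0)=0$ and $f''(0)=0$.

The vector $g(x)=f''(x)x-f'(x)$ is the gradient of

$$\langle f'(x),x\rangle-2f(x)=e^{-2s-p(s)}\big(\sin(\psi+s)+p'(s)\cos(\psi+s)\big).$$

Its radial and angular components are, respectively,

$$m\|x\|\big(2\sin(\psi+s)-\cos(\psi+s)+o(1)\big)\quad\text{and}\quad m\|x\|\big(\cos(\psi+s)+o(1)\big).$$

Therefore

$$\|g(x)\|\asymp m\|x\|\quad\text{as }x\to0. \tag{20}$$

Let $\mathcal B$ be small, and consider a step with $u,u^+\in\mathcal B$ and $x\ne0$. Then $|\eta|\le1$ and $R\asymp\|x\|$. The first equation in (17) gives $x^+=-\eta x/\lambda+O(m\|x\|)$. Substituting into the second, we find

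$$(\sigma+\|x\|^2/\lambda)\,\eta=-\big(\tfrac12+O(m)\big)\|x\|^2 .$$

Since $\sigma\asymp\|x\|^2/\delta(R)$ and $\delta\le1/2$, it follows that $\eta<0$ and

$$|\eta|\asymp\delta(R). \tag{21}$$

Put $\tau=\ln(1/R)$. Then $\tau-s$ is bounded, so $m\asymp e^{-p(\tau)}$. By (19) and (21), $|\eta|=O(m^2)$. Now (17) and (20) give $\|x^+\|\asymp m\|x\|$. In particular, $x^+\ne0$.

Suppose that a sequence with $x^0\ne0$ remains in $\mathcal B$. It is then infinite, and $\tau_k=\ln(1/R_k)$ satisfies $\tau_{k+1}-\tau_k=p(\tau_k)+O(1)$. For small $\mathcal B$, this and (19) imply

$$1\le\tau_{k+1}-\tau_k\le2\sqrt{W(\tau_k)} .$$

By monotonicity of $\delta$,

$$\sqrt{W(\tau_{k+1})}-\sqrt{W(\tau_k)}\le\frac{\delta(R_k)(\tau_{k+1}-\tau_k)}{2\sqrt{W(\tau_k)}}\le\delta(R_k).$$

Since $W(\tau_k)\to\infty$, the series $\sum\delta(R_k)$ diverges. Then (21) gives $\lambda^k\to-\infty$, a contradiction. □

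**Theorem 3** *Let $\delta$ be a gauge with $t^2/\delta(t)\to0$ as $t\to0$, and let $\sigma=R^2/\delta(R)$. Consider either stabilized SQP, or subspace-stabilized SQP with orthogonal projectors $P(u)$ that tend to $\bar P$ as $u\to\bar u$.*

(a) *Property (LC) holds at every noncritical multiplier of every problem (1) with second derivatives continuous at $\bar x$ if and only if (T1) holds.*

(b) *Property (LC) holds at every noncritical multiplier of every problem (1) in the Hölder case if and only if (T2) holds. If (T2) fails, then (LC) fails for a problem with quadratic data.*

*For stabilized SQP as in Theorem 2, both equivalences remain true for the class of problems with equality and inequality constraints, with SOSC in place of noncriticality.*

*Proof* Sufficiency follows from Corollary 1(a) and Theorem 2.

In Propositions 5 and 6 we have $l=1$ and $\bar P=1$, so the two methods coincide near $\bar u=(0,1)$, where SOSC holds. If (T2) fails, Proposition 5 contradicts (LC). If (T2) holds but (T1) fails, then $\delta(t)\to0$, and Proposition 6 contradicts (LC). □

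Full degeneracy is not essential in these counterexamples. Append a variable $z$ and the constraint $z=0$, and start $z$ and its multiplier at zero. For $P=I$ or $P=\bar P$, both stay zero and the other components are unchanged.

Only the behavior of $\delta$ near zero matters in Theorem 3. Together with Proposition 5, the theorem gives the following classification.

| Parameter $\sigma$ for small $R$ | (LC) for all problems | (LC) in the Hölder case |
|---|---|---|
| $R^\beta$, $0<\beta<2$ | yes | yes |
| $R^2\ln(1/R)\,(\ln\ln(1/R))^q$, $q>1$ | yes | yes |
| $R^2\ln(1/R)\,(\ln\ln(1/R))^q$, $0<q\le1$ | no | yes |
| $R^2\ln(1/R)$, or $R^\beta$ with $\beta\ge2$ | no | no |

## 5 Concluding remarks

The stabilization that SQP needs along the degeneracy subspace is of the order of the squared residual, up to a logarithmic factor identified by (T1) and (T2). Theorem 1 separates this requirement from the requirement that the remaining constraints be left nearly undisturbed. It thereby covers vanishing, nonvanishing, unbounded and discontinuous stabilizers in one statement.

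Weak stabilization has a price. The distance to the solution set and the residual still decrease Q-superlinearly, but the multiplier may move slowly along $\mathcal M$. For the admissible logarithmic rules in the table, and sequences converging to some $\lambda^*>0$, formula (18) gives $\lambda^k-\lambda^*\ge c\delta(R_k)$ and $\delta(R_{k+1})/\delta(R_k)\to1$. The Q-superlinear rate of the full primal-dual sequence, proved in [10] and retained in Theorem 1(b), therefore cannot extend to the whole admissible range.

Finally, the necessity results concern nonnegative parameters and monotone gauges, and they do not cover rules that change the sign of $\sigma$. The analysis is local, and we make no claim about the size of the convergence region or about numerical performance.
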